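\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\GHe}{GHe}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}

\title{Existence and Density of Henig Global Proper Efficient Points by Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Garc\'ia-Casta\~no and Melguizo-Padial on the existence of Henig global proper efficient points and on their density in the efficient set. As in those theorems, the space is any normed space, the set need not be convex, and weak compactness is required of the set or only of a section of it. The proof consists in minimizing a strictly positive functional plus $n$ times the distance to the points lying below a given point. Every minimizer is properly efficient, and the minimizers converge in norm to the given point when the latter is efficient. Henig dilating cones, Bishop--Phelps cones and nonlinear separation theorems play no part. The argument uses only a weak consequence of the separation property assumed in the original theorems, and we show that this consequence is also necessary for density.
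\end{abstract}

\noindent\textbf{AMS classification:} 90C29; 90C30; 46N10.

\section{Introduction}

An efficient point is proper in the sense of Henig \cite{Henig} when it remains efficient after the ordering cone has been enlarged. Density theorems show that little is lost by keeping only proper points. They originate in the work of Arrow, Barankin and Blackwell \cite{ABB} on compact convex subsets of $\R^n$, which was extended to weakly compact convex subsets of normed spaces by Jahn \cite{Jahn}, Petschke \cite{Petschke} and Gong \cite{Gong}, among others. Borwein and Zhuang \cite{BZ} developed what has become the usual method, in which a base of the cone is thickened to generate the Henig dilating cones. For nonconvex sets see also \cite{BS,GTZ,NG}, and for an approach through Bishop--Phelps cones see \cite{BL}. In \cite{GM}, Garc\'ia-Casta\~no and Melguizo-Padial proved existence and density theorems for nonconvex sets that are weakly compact or have suitable weakly compact sections. They assume a strict separation property (SSP) between the ordering cone and each of its conic neighbourhoods. Their proofs interlace these neighbourhoods with Henig dilating cones and insert Bishop--Phelps cones by means of a nonlinear separation theorem.

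The purpose of this paper is to prove the theorems of \cite{GM} from a single formula. If $\cC$ is the ordering cone, $f$ is strictly positive on $\cC$, and the point to be approximated is the origin, we minimize
\[
p_n(x)=f(x)+n\,d(x,-\cC)
\]
over the given set. Subadditivity of $p_n$ makes a minimizer $x_n$ properly efficient, and the inequality $p_n(x_n)\le 0$ drives $x_n$ to the origin. We use only the Hahn--Banach theorem and elementary facts about compactness. The ingredients are classical. The function $p_n$ is an exterior penalty function, as in \cite{Zangwill}. Proper efficiency of the minimizers of monotone functionals is a standard principle, see \cite{GW}. The distance to $-\cC$, in its oriented form, is a known scalarization, see \cite{Zaffaroni}. What we add is the observation that this combination makes the construction and comparison of the auxiliary cones unnecessary. It also shows how far the SSP can be relaxed in the density theorems, a question raised in \cite[Problem~1]{GM}.

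Section~\ref{sec:notation} fixes the terminology. Section~\ref{sec:penalty} extracts from the SSP the one inequality we need and proves two properties of $p_n$. In Section~\ref{sec:main} we prove existence (Theorem~\ref{thm:existence}) and density (Theorem~\ref{thm:density}), and recover the statements of \cite{GM} in Corollary~\ref{cor:GM}. The remainder of that section is not needed for these proofs. It contains examples, a comparison with earlier arguments, and a converse (Theorem~\ref{thm:converse}).

\section{Notation and preliminaries}\label{sec:notation}

In what follows $X$ is a real normed space, not necessarily complete, with origin $0_X$, unit sphere $S_X$ and dual $(X^*,\|\cdot\|_*)$. We write $\overline A$, $\inte(A)$, $\bd(A)$ and $\co(A)$ for the norm closure, interior, boundary and convex hull of $A\subset X$. We put $\cone(A):=\{\lambda a:\lambda\ge0,\ a\in A\}$ and $d(x,A):=\inf_{a\in A}\|x-a\|$. A cone is a set $\cK$ with $\cK=\cone(\cK)$ and, as in \cite{GM}, $\{0_X\}\subsetneq\cK\subsetneq X$. It is pointed if $\cK\cap(-\cK)=\{0_X\}$.

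The space $X$ is ordered by a pointed convex cone $\cC$, which is assumed closed only where we say so. Its set of strictly positive functionals is
\[
\cC^\#:=\{f\in X^*: f(c)>0\text{ for all }c\in\cC\setminus\{0_X\}\}.
\]
For $0<\delta<1$, its $\delta$-conic neighbourhood is
\[
\cC_\delta:=\cone\bigl(\{x\in X: d(x,\cC\cap S_X)\le\delta\}\bigr).
\]

Given $A\subset X$ and a convex cone $\cK$, let $\Min(A,\cK)$ be the set of $x\in A$ with $A\cap(x-\cK)=\{x\}$. The elements of $\Min(A,\cC)$ are the efficient points of $A$. The set $\GHe(A,\cC)$ of Henig global proper efficient points is the union of the sets $\Min(A,\cK)$ over all convex cones $\cK$ with $\cC\setminus\{0_X\}\subset\inte(\cK)$. Thus $\GHe(A,\cC)\subset\Min(A,\cC)$, and translating $A$ translates both sets.

By the Hahn--Banach theorem, closed convex sets are weakly closed. Hence a continuous convex function is weakly lower semicontinuous, and it attains its minimum on every nonempty weakly compact set.

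\section{Separation and penalty functions}\label{sec:penalty}

We first recall the hypothesis of \cite{GM} and name the weaker one that we shall use. The latter is a sequential form of the point of continuity condition of Gong \cite{Gong}.

\begin{definition}
\begin{itemize}
\item[(i)] A pair of cones $(\cC,\cK)$ has the \emph{SSP} if
\[
0_X\notin\overline{\co(\cC\cap S_X)-\co\bigl((\bd(\cK)\cap S_X)\cup\{0_X\}\bigr)}.
\]
\item[(ii)] The cone $\cC$ has \emph{property} (P) if $\cC^\#\ne\emptyset$ and every weakly null sequence in $\cC$ is norm null.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ssp}
If $(\cC,\cK)$ has the SSP for some cone $\cK$, then there is $f\in X^*$ such that
\begin{equation}\label{eq:dom}
\|c\|\le f(c)\qquad\text{for all }c\in\cC.
\end{equation}
In particular, $\cC$ has property \textup{(P)}.
\end{lemma}

\begin{proof}
The second convex hull in the definition of the SSP contains $0_X$, so $0_X\notin\overline{\co(\cC\cap S_X)}$. The Hahn--Banach theorem gives $f\in X^*$ with $f\ge1$ on $\cC\cap S_X$, and \eqref{eq:dom} follows by homogeneity. Then $f\in\cC^\#$, and $\|c_n\|\le f(c_n)\to0$ for every weakly null sequence $(c_n)$ in $\cC$.
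\end{proof}

Whenever $\cC^\#\neq\emptyset$, we fix $f\in\cC^\#$ and define, for every integer $n\ge1$,
\[
p_n(x):=f(x)+n\,d(x,-\cC),\qquad x\in X.
\]
The distance to a convex cone is sublinear and $1$-Lipschitz, so $p_n$ is sublinear and continuous.

\begin{lemma}\label{lem:proper}
If $z$ minimizes $p_n$ over a set $A\subset X$, then $z\in\GHe(A,\cC)$.
\end{lemma}

\begin{proof}
Let $U:=\{u\in X:p_n(-u)<0\}$. This set is open, and it contains $\cC\setminus\{0_X\}$ because $p_n(-c)=-f(c)$ for $c\in\cC$. By sublinearity $\cK:=U\cup\{0_X\}$ is a convex cone, and it is pointed since $p_n(u)+p_n(-u)\ge0$. For $u\in U$ we have
\[
p_n(z-u)\le p_n(z)+p_n(-u)<p_n(z),
\]
so $z-u\notin A$. Hence $z\in\Min(A,\cK)$.
\end{proof}

The next estimate serves only to handle sections. It can be skipped if the whole set is weakly compact.

\begin{lemma}\label{lem:section}
Let $0<\delta<1$ and $n>2\|f\|_*/\delta$. If $p_n(x)\le0$, then $x\in-\cC_\delta$.
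\end{lemma}

\begin{proof}
By homogeneity we may suppose that $\|x\|=1$. Then $d(x,-\cC)\le\|f\|_*/n<\delta/2$, so $\|x+c\|<\delta/2$ for some $c\in\cC$. It follows that $\bigl|1-\|c\|\bigr|<\delta/2$. Thus $c\ne0_X$ and
\[
d(-x,\cC\cap S_X)\le\Bigl\|x+\frac{c}{\|c\|}\Bigr\|\le\|x+c\|+\bigl|1-\|c\|\bigr|<\delta.\qedhere
\]
\end{proof}

\section{Existence and density results}\label{sec:main}

To treat weakly compact sets and weakly compact sections together, we consider a point $x_0\in A$ and a weakly compact set $W$ such that
\begin{equation}\label{eq:W}
A\cap(x_0-\cC_\delta)\subset W\subset A\qquad\text{for some }0<\delta<1.
\end{equation}
The two cases correspond to the two extreme choices of $W$. We start with existence, for which $\cC$ need not be closed.

\begin{theorem}\label{thm:existence}
Let $X$ be a normed space whose ordering cone satisfies $\cC^\#\ne\emptyset$. Let $x_0\in A\subset X$, and let $W$ be a weakly compact set satisfying \eqref{eq:W}. Then, for all large $n$, there is $x_n\in W\cap\GHe(A,\cC)$ with $p_n(x_n-x_0)\le0$.
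\end{theorem}

\begin{proof}
Translate so that $x_0=0_X$; then $0_X\in W$. For $n>2\|f\|_*/\delta$, let $x_n$ minimize $p_n$ over $W$. We have $p_n(x_n)\le p_n(0_X)=0$, whereas $p_n>0$ on $A\setminus W$ by Lemma~\ref{lem:section}. So $x_n$ minimizes $p_n$ over $A$, and Lemma~\ref{lem:proper} applies.
\end{proof}

The same points give density.

\begin{theorem}\label{thm:density}
Let $X$ be a normed space whose ordering cone $\cC$ is closed and has property \textup{(P)}. Let $A\subset X$ and $x_0\in\Min(A,\cC)$, and let $W$ be a weakly compact set satisfying \eqref{eq:W}. Then the points $x_n$ of Theorem~\ref{thm:existence} converge to $x_0$ in norm. In particular, $x_0\in\overline{\GHe(A,\cC)}$.
\end{theorem}

\begin{proof}
Again let $x_0=0_X$. Since $p_n(x_n)\le0$ and $f$ is bounded on $W$,
\[
d(x_n,-\cC)\le-\frac{f(x_n)}{n}\longrightarrow0.
\]
Choose $c_n\in\cC$ with $\|x_n+c_n\|\to0$. Every weak cluster point of $(x_n)$ is then a weak cluster point of $(-c_n)$. As $W$ and $-\cC$ are weakly closed, it lies in $W\cap(-\cC)\subset A\cap(-\cC)=\{0_X\}$. A sequence in a compact space with only one cluster point converges to that point, so $x_n\to0_X$ weakly. Hence $c_n\to0_X$ weakly, and property (P) gives $\|c_n\|\to0$. Therefore $\|x_n\|\to0$.
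\end{proof}

We can now read off Theorems 4.2, 4.5, 4.8 and 4.11 and Corollary 4.10 of \cite{GM}. They are stated there under the assumption that $(\cC,\cC_\alpha)$ has the SSP for every $0<\alpha<1$, but one pair is enough.

\begin{corollary}\label{cor:GM}
Let $X$ be a normed space with ordering cone $\cC$, and let $A\subset X$ be nonempty. Assume that $(\cC,\cC_\alpha)$ has the SSP for some $0<\alpha<1$, or merely that $\cC$ has property \textup{(P)}.
\begin{itemize}
\item[(i)] If $x_0\in A$, $0<\delta<1$, and the section $A\cap(x_0-\cC_\delta)$ is weakly compact, then this section meets $\GHe(A,\cC)$. If moreover $\cC$ is closed and $x_0\in\Min(A,\cC)$, then $x_0\in\overline{\GHe(A,\cC)}$.
\item[(ii)] If $\cC$ is closed and every $x\in\Min(A,\cC)$ has a weakly compact section $A\cap(x-\cC_{\delta_x})$ with $0<\delta_x<1$, then $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$.
\item[(iii)] If $A$ is weakly compact, then $\GHe(A,\cC)\ne\emptyset$. If moreover $\cC$ is closed, then $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$.
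\end{itemize}
\end{corollary}

\begin{proof}
Property (P) holds by Lemma~\ref{lem:ssp}. Apply Theorems~\ref{thm:existence} and~\ref{thm:density}, taking for $W$ the section in (i) and (ii), and $W=A$ in (iii).
\end{proof}

\begin{remark}
The auxiliary result \cite[Theorem~4.4]{GM} is covered too. There the weakly compact section is $W=A\cap(x_0-\cC_{(B,\eta)})$, where $B$ is a bounded base of $\cC$ and $\cC_{(B,\eta)}:=\cone(\{x:d(x,B)\le\eta\})$. Put $R:=\sup_{b\in B}\|b\|$ and take $0<\delta<\min\{1,\eta/R\}$. If $d(x,\cC\cap S_X)\le\delta$, choose $u\in\cC\cap S_X$ with $\|x-u\|<\eta/R$ and $\lambda\in(0,R]$ with $\lambda u\in B$. Then $d(\lambda x,B)<\eta$. So $\cC_\delta\subset\cC_{(B,\eta)}$, and $W$ satisfies \eqref{eq:W}.
\end{remark}

\begin{remark}
The shortest earlier argument that we know is the one by dilating cones \cite{BZ}, which is sketched for convex sets in \cite[Theorem~2.1 and Corollary~2.4]{DDM}; see \cite{GTZ} for nonconvex sets. It already yields density for weakly compact sets and closed cones with a bounded base, and we claim no novelty for that statement. One forms the cones $P_n=\overline{\cone}(B+\delta_nB_X)$, where $B$ is a base, $B_X$ is the unit ball and $\delta_n\downarrow0$. One must then check that they have bases and that $\bigcap_nP_n=\cC$, find a $P_n$-efficient point in each $P_n$-section, show that it is $P_n$-efficient in the whole set, and transfer the passage from weak to norm convergence from $\cC$ to the varying cones $P_n$.

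We keep from that argument the plan of proving weak convergence first and norm convergence afterwards. The steps just listed are replaced by one minimization, which supplies the estimate $d(x_n,-\cC)=O(1/n)$ directly. From that estimate on, the proof of Theorem~\ref{thm:density} shows that $x_0$ is strictly efficient in $W$ in the sense of Bednarczuk \cite{Bed}; compare \cite[Theorem~3.2]{DDM}.
\end{remark}

In the planar example of \cite{GM}, the approximating points can be computed.

\begin{example}
In the Euclidean plane let $\cC=\{(s,t):t\ge|s|\}$ and $A=\{(s,t):|s|\le\pi/2,\ t\ge-\sin|s|\}$. The origin is efficient but not properly efficient \cite[Example~4.3]{GM}. Take $f(s,t)=t$. The minimizers of $p_n$ over $A$ are efficient, so they lie on the curve $t=-\sin|s|$. For $0\le s\le\pi/2$,
\[
p_n(\pm s,-\sin s)=-\sin s+\frac n{\sqrt2}\,(s-\sin s).
\]
Hence the minimizers are $(\pm s_n,-\sin s_n)$ with $s_n=\arccos\bigl(n/(n+\sqrt2)\bigr)$, and they tend to the origin.
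\end{example}

Property (P) is strictly weaker than the SSP, so Corollary~\ref{cor:GM} gives a positive answer to \cite[Problem~1]{GM}.

\begin{example}
In $\ell^1$, with unit vectors $e_k$, consider the closed convex cone
\[
\cC=\Bigl\{(\xi_k)\in\ell^1: \xi_1\ge\sum_{k\ge2}|\xi_k|/k\Bigr\}.
\]
The first coordinate is strictly positive on $\cC\setminus\{0_X\}$, and weakly null sequences in $\ell^1$ are norm null by Schur's theorem. So (P) holds. On the other hand, $e_1/k\pm e_k\in\cC$ for $k\ge2$. Adding the inequalities \eqref{eq:dom} for these two vectors would give $f(e_1)\ge k$ for every $k\ge2$, which is impossible. By Lemma~\ref{lem:ssp}, no pair $(\cC,\cK)$ has the SSP.
\end{example}

Some condition on the cone is needed: Daniilidis, De Bernardi and Miglierina \cite{DDM} showed that the Arrow--Barankin--Blackwell theorem fails in norm for a weakly compact convex subset of $\ell^2$ with its usual order. Our last result, which we have not seen stated elsewhere, shows that (P) is exactly what is needed when nonconvex sets are allowed.

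\begin{theorem}\label{thm:converse}
For a normed space $X$ with a closed ordering cone $\cC$, the following are equivalent.
\begin{itemize}
\item[(i)] $\cC$ has property \textup{(P)}.
\item[(ii)] $\Min(A,\cC)\subset\overline{\GHe(A,\cC)}$ for every weakly compact $A\subset X$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) is contained in Corollary~\ref{cor:GM}.

(ii)$\Rightarrow$(i). Taking $A=\{0_X\}$, we obtain a convex cone $\cK\ne X$ with $\cC\setminus\{0_X\}\subset\inte(\cK)$. Since $0_X\notin\inte(\cK)$, some $f\in X^*$ is strictly positive on $\inte(\cK)$. Thus $\cC^\#\ne\emptyset$.

Suppose that a weakly null sequence $(u_n)$ in $\cC$ is not norm null. Passing to a subsequence and multiplying by a constant, we may assume that $\|u_n\|\ge2$ for all $n$. The space $X$ is then infinite-dimensional, so $X\setminus\{0_X\}$ is connected. As this set meets both $\cC$ and its complement, $\cC$ has a boundary point $c\ne0_X$. It belongs to $\cC$, and after scaling $\|c\|<1$. Choose $v_k\notin\cC$ with $\|v_k\|\le1$ and $v_k\to c$, and put $a_k:=-v_k/k\notin-\cC$. Since $-\cC$ is weakly closed, there is $n_k\ge k$ such that $b_k:=a_k-u_{n_k}\notin-\cC$. Both $(a_k)$ and $(b_k)$ are weakly null, so
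\[
A:=\{0_X\}\cup\{a_k:k\ge1\}\cup\{b_k:k\ge1\}
\]
is weakly compact. By construction, $0_X\in\Min(A,\cC)$.

No $a_k$ is efficient, because $a_k-b_k\in\cC\setminus\{0_X\}$. Also $0_X\notin\GHe(A,\cC)$: a cone $\cK$ with $c\in\inte(\cK)$ contains $v_k$ for large $k$, and then $a_k\in-\cK\setminus\{0_X\}$. Hence $\GHe(A,\cC)\subset\{b_k:k\ge1\}$. Since $\|b_k\|\ge1$ for all $k$, this contradicts (ii).
\end{proof}

The set just constructed is not convex, which leaves a question that we do not settle here.

\begin{problem}
Does property (P) still follow if statement (ii) of Theorem~\ref{thm:converse} is assumed only for weakly compact convex sets?
\end{problem}

\end{document}
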